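# Logarithmic-Size Likelihood Approximations and Optimal Estimation for Network Information Spreading Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the spreading model of Magner (2022), in which each infected vertex draws a message from a distribution determined by the messages of its unobserved infectors. The likelihood of one message is a sum over all subsets of the active neighbors. Magner's main theorem states that the log likelihood can be approximated with relative error $o(1)$ on sufficiently dense Erdős–Rényi graphs. We show that on every graph, for all transmission probabilities and positive weights, each sum can be replaced by a few of its own terms, suitably reweighted. For analytic message distributions, such as the beta family, $O(\log(n/\epsilon))$ terms per vertex give *additive* error $\epsilon$ in the whole log likelihood. This holds uniformly in the parameters, with high probability over the data. A deterministic algorithm finds these terms, and an $\epsilon$-optimal global maximizer, in time $(n+|E|)\,\mathrm{polylog}(n/\epsilon)$. If some derivative of the density in its mean has a jump, this dependence on $\epsilon$ is NP-hard to achieve. The resulting estimator needs no well-posedness condition. On Erdős–Rényi graphs it attains the minimax rate, which we determine and which oscillates with the density.

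**Keywords:** maximum likelihood, spreading processes, independent cascade, recombination, minimax estimation

## 1. Introduction

A cascade on a network often carries content, such as an opinion, that changes at each transmission. An observer typically sees when each vertex was reached and what message it adopted, but not which neighbors influenced it. We ask how much this missing information costs, in computation and in statistical accuracy.

**Estimation of message spread model parameters.** In the model of Magner (2022), the mean of a new message is a convex combination of a bias $b$ and a weighted average of the infectors' messages. The bias has coefficient $a$. The task is to recover $(a,b)$ from one cascade.

**Challenges inherent in the problem.** There are three.

- A vertex with $k$ active neighbors has $2^k-1$ possible nonempty infector sets. The weighted average is a ratio of two random sums, so it does not factor over neighbors.
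- The log likelihood need not be concave.
- Averaging many messages makes the log likelihood nearly flat in one direction. An approximation with small relative error can then have its maximum in the wrong place.

### 1.1. Prior work/State of the art

The closest work is Magner (2022), and we know of no later improvement for this model. Its Theorem 5 states relative error $o(1)$ for a Gaussian approximation. It assumes an Erdős–Rényi graph above the connectivity threshold and weights bounded below, and it treats a simplified model in which the denominator of the average is replaced by its expectation. Its Theorem 6 compares maximizers under an assumed well-posedness condition. Explicit approximation rates, estimation rates and optimization guarantees are left open.

We compare with these guarantees as stated and do not use their proofs. One reason is that the Gaussian kernel in equation (23) of that paper has total mass $(1-a)\Delta_{min}(v)/Z(v)$, in its notation, rather than one.

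**Alternative methods from the literature.** The accuracy of a normal approximation depends on the number of active neighbors, which the user does not control. Sampling has cost polynomial in $1/\epsilon$. So do the approximation schemes for the related problem of counting knapsack solutions (Jin et al., 2026; Chen et al., 2026).

**Origins of the techniques.** Moments of ratios are classically obtained by writing a power of the denominator as a Laplace integral (Cressie et al., 1981; see also Zou et al., 2025). The discretization of that integral on a geometric grid is analyzed by Beylkin and Monzón (2010). Reducing a support repeatedly by Carathéodory's theorem appears in Koller and Megiddo (1994) and, as *recombination*, in Litterer and Lyons (2012). Y. Zhang (2026) compresses the observed sample to speed up a mixture likelihood, whereas we compress an implicitly given latent distribution.

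Our statistical arguments use the Hellinger method (Wong and Shen, 1995) and the method of mixtures (de la Peña et al., 2004). The loss of information caused by neighborhood averaging is known for the linear-in-means model (Hayes and Levin, 2024; Wang and Jadbabaie, 2025).

### 1.2. Our contributions

Our main result, Theorem 4, applies to the original model with its random denominator. For a log likelihood of order $N$, the number of messages, relative error $o(1)$ means additive error $o(N)$. We obtain any additive error $\epsilon$ for analytic families, and $o(N)$ for all positive continuous ones, with no assumption on the graph. The price is a polylogarithmic factor over the linear running time in Magner (2022). The key point is that all discretization errors amount to multiplying the probability of each infector set by a number exponentially close to one.

We also give a global optimization algorithm, an estimation bound for arbitrary graphs, the minimax rate for Erdős–Rényi graphs, and a hardness result for nonanalytic densities.

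### 1.3. Organization of the paper

Section 2 contains the model and the theorems, and Section 3 lists remaining questions. Section 4 collects notation. All proofs are in Section 5.

## 2. Main results

### 2.1. Problem statement and notation

Let $G$ be a graph on $[n]$ with edge set $E$.

**Definition 1 (Independent cascade; Kempe et al., 2003)** *A set $S_0$ is infected at time $0$. At time $t\ge1$, each $u\in S_{t-1}$ transmits to each uninfected neighbor $v$ independently with probability $p_{uv}$. Each vertex that is still uninfected is then infected externally with probability $p_{ext}$. The newly infected vertices form $S_t$, and $S=(S_0,S_1,\dots)$.*

*For $v\in S_t$, let $A(v)$ be the set of its neighbors $u\in S_{t-1}$ with $p_{uv}>0$, and let $I(v)\subseteq A(v)$ be the set of those that transmitted to it. Both sets are empty for $v\in S_0$.*

**Definition 2 (Message model; Magner, 2022)** *Each edge has a known weight $w_{uv}>0$. For $z\in(0,1)$, let $\mathcal D(z)$ be a distribution on $(0,1)$ with mean $z$ and positive density $f(\cdot\mid z)$. For $\theta=(a,b)\in(0,1)^2$ and nonempty $\iota\subseteq A(v)$, put*

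$$\mu_\theta(r)=ab+(1-a)r,\qquad R_v(\iota)=\frac{\sum_{u\in\iota}w_{uv}M_u}{\sum_{u\in\iota}w_{uv}}.$$

*Given the infector sets and the earlier messages, the messages in $S_t$ are independent, with $M_v\sim\mathcal D(\mu_\theta(R_v))$ and $R_v=R_v(I(v))$. If $I(v)=\emptyset$, then $M_v$ is uniform.*

Magner takes $w_{uv}$ to be the absolute inner product of two feature vectors. We use only its positivity.

**Parameter estimation problem.** We know $G$, the weights and the infection probabilities, and we observe $S$ and the messages. Unless stated otherwise, $\theta$ ranges over a fixed closed rectangle $\Theta\subset(0,1)^2$. The possible means form the interval $J=\{\mu_\theta(r):\theta\in\Theta,\ r\in[0,1]\}$.

**Definition 3 (Analytic family)** *The family $\mathcal D$ is analytic if there are $\rho>0$ and a measurable $\Lambda:(0,1)\to[1,\infty)$ with the following properties.*

1. *Each $g_x(z)=\log f(x\mid z)$ extends holomorphically to $J_\rho=\{z\in\mathbb C:\operatorname{dist}(z,J)<\rho\}$, and $|g_x'|\le\Lambda(x)$ there.*
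2. *$\mathbb E e^{\rho\Lambda(M)}$ is bounded over $M\sim\mathcal D(z)$, $z\in J$, and is finite for uniform $M$.*

The beta family $\mathcal D(z)=\mathrm{Beta}(\varphi z,\varphi(1-z))$, with fixed $\varphi>0$, is analytic with $\Lambda(x)=C(1+|\log\frac{x}{1-x}|)$.

Throughout, $\epsilon,\delta\in(0,1/2)$. Constants $c,C>0$ may depend on $\mathcal D$ and $\Theta$. Running times count arithmetic operations, comparisons, and evaluations of $\exp$, $\log$, integer parts and $f$.

### 2.2. Main theoretical results

**Derivation of the message log likelihood.** Let $\mathcal U$ be the set of infected vertices with $A(v)\ne\emptyset$, and suppose that $N=|\mathcal U|\ge1$. The other messages are uniform and contribute nothing. For $\iota\subseteq A(v)$, let

$$m_v(\iota)=\prod_{u\in\iota}p_{uv}\prod_{u\in A(v)\setminus\iota}(1-p_{uv}).$$

The event that the infection sequence equals $S$ constrains the transmissions into each vertex separately. Hence the sets $I(v)$ are independent given $G$ and $S$. The conditional probability that $I(v)$ is empty, and the law of $R_v$ when it is not, are

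$$\pi_v=\frac{p_{ext}m_v(\emptyset)}{1-(1-p_{ext})m_v(\emptyset)},\qquad \nu_v=\sum_{\iota\ne\emptyset}\frac{m_v(\iota)}{1-m_v(\emptyset)}\,\delta_{R_v(\iota)}.$$

The law of $S$ does not involve $\theta$, so the message log likelihood is

$$\mathcal L(\theta)=\sum_{v\in\mathcal U}\log\ell_v(M_v;\theta),\qquad \ell_v(x;\theta)=\pi_v+(1-\pi_v)\int f(x\mid\mu_\theta(r))\,\nu_v(dr).\tag{1}$$

**Approximating the log likelihood by a few of its terms.** Define

$$e_K(x)=\inf_P\ \sup_{z\in J}\,|\log f(x\mid z)-\log P(z)|,$$

where $P$ ranges over polynomials of degree at most $K$ that are positive on $J$. For an analytic family, let $\Lambda_*=\max_{v\in\mathcal U}\Lambda(M_v)$. If the data come from the model with $\theta\in\Theta$, Markov's inequality and a union bound give

$$\Lambda_*\le C\log(2N/\delta)\quad\text{with probability at least }1-\delta.\tag{2}$$

**Theorem 4 (Approximation of the log likelihood)** *Let the graph, infection probabilities, weights and observation be arbitrary, and let $K\ge1$ be an integer. In time $O(n+|E|K^7(K+\log n))$, a deterministic algorithm computes for each $v\in\mathcal U$ a positive measure $\hat\nu_v$ on at most $K+1$ of the atoms of $\nu_v$. These measures depend on neither $\theta$ nor $\mathcal D$.*

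*Let $\hat{\mathcal L}_K$ be (1) with $\hat\nu_v$ in place of $\nu_v$. It can be evaluated in time $O(NK)$, and*

$$\sup_{\theta\in\Theta}|\mathcal L(\theta)-\hat{\mathcal L}_K(\theta)|\le\sum_{v\in\mathcal U}\left(e^{-K}+2e_K(M_v)\right).\tag{3}$$

*In particular:*

1. *For an analytic family, the error is at most $\epsilon$ once $K\ge C(\Lambda_*+\log(N/\epsilon))$.*
2. *For the beta family, the same holds with the supremum over all of $(0,1)^2$.*
3. *If $f$ extends to a positive continuous function on $[0,1]\times J$, the error is $N\cdot o(1)$ as $K\to\infty$. If its first $s$ derivatives in $z$ are also continuous there, the error is $O(NK^{-s})$.*

The approximation is accurate enough for global optimization.

**Theorem 5 (Global maximization)** *For an analytic family, a deterministic algorithm finds $\hat\theta\in\Theta$ with $\mathcal L(\hat\theta)\ge\max_\Theta\mathcal L-\epsilon$ in time $(n+|E|)\,\mathrm{poly}(\Lambda_*,\log(n/\epsilon))$.*

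Call an estimator $\hat\theta\in\Theta$ a *near-maximizer* if $\mathcal L(\hat\theta)\ge\max_\Theta\mathcal L-1$. Its error is controlled by the observable quantity

$$V=\min_{y\in\mathbb R}\sum_{v\in\mathcal U}(1-\pi_v)^2(r_v-y)^2,\qquad r_v=\int r\,\nu_v(dr).$$

**Theorem 6 (Estimation error on any graph)** *Let the family be analytic and let $\theta\in\Theta$ be the true parameter. Condition on $G$, $S$ and the messages outside $\mathcal U$. With probability at least $1-\delta$, every near-maximizer satisfies*

$$V\,\|\hat\theta-\theta\|_\infty^2\le C\log(2N/\delta).$$

On Erdős–Rényi graphs we remove the logarithm and prove a matching lower bound.

**Theorem 7 (Minimax rate on Erdős–Rényi graphs)** *Let the family be analytic and $G\sim G(n,p)$. Suppose that $p_{ext}=0$, that all $p_{uv}$ equal a fixed $q\in(0,1)$, and that $d=npq\to\infty$. Suppose that the weights are nonrandom and lie in a fixed compact subset of $(0,\infty)$. Let $S_0$ be one vertex with a fixed message $z_0$. Define the integer $T$ by $d^T<n\le d^{T+1}$, and put*

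$$V_n=d^T+\frac{n^2}{d^{T+1}}.$$

*Let $\Theta'$ be a nondegenerate closed rectangle in the interior of $\Theta$ on which $b\ne z_0$.*

1. *For every $\delta$ there is $C_\delta$ such that every near-maximizer satisfies*
$$\limsup_{n}\ \sup_{\theta\in\Theta'}\Pr\nolimits_\theta\left[\|\hat\theta-\theta\|_\infty>C_\delta V_n^{-1/2}\right]\le\delta.$$
2. *There is $c>0$ such that every estimator $\tilde a$, even one that is given all infector sets, satisfies*
$$\liminf_n\ \sup_{\theta\in\Theta'}\Pr\nolimits_\theta\left[|\tilde a-a|\ge cV_n^{-1/2}\right]\ge1/3.$$

Thus hiding the infectors costs only a constant factor in accuracy. The rate is not monotone in the density. For $d=n^\alpha$, it is $n^{-1/2}$ at $\alpha=\frac12,\frac13,\dots$, and it slows to $n^{-1/2+\alpha/4}$ at $\alpha=\frac23,\frac25,\dots$. The slowest rate is $n^{-1/3}$, at $\alpha=\frac23$.

**Remark 8 (The well-posedness condition)** *In the setting of Theorem 7, there is $\theta'$ at constant distance from $\theta$ with $\max\mathcal L-\mathcal L(\theta')=O_P(V_n)$; see the end of Section 5.4. If $d=n^\alpha$ and $1/\alpha$ is not an integer, then $V_n=o(n)$. An additive error $o(n)$ can then move the maximizer by a constant, and the well-posedness condition of Magner (2022) fails whenever $|\max\mathcal L|$ has order $n$.*

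Finally, no finite degree of smoothness can replace analyticity.

**Theorem 9 (Hardness for nonanalytic densities)** *Suppose that for some rational $x_*,z_*\in(0,1)$, some integer $j\ge1$ and some $\gamma\ne0$,*

$$f(x_*\mid z)=f_0(z)+\gamma(z-z_*)_+^j$$

*near $z_*$, with $f_0\in C^{j+1}$. Unless $\mathrm P=\mathrm{NP}$, the value $\mathcal L(\theta)$ at a given rational $\theta\in(0,1)^2$ cannot be approximated within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. This holds even when $G$ is a star.*

## 3. Conclusions and future work

For analytic message distributions, unobserved infectors cost only polylogarithmic factors in computation on every graph. On Erdős–Rényi graphs they cost only constant factors in accuracy. The power of $K$ in the preprocessing time is large, and we have not optimized it. We also leave open the minimax rate on an arbitrary graph, where Theorem 6 gives only an upper bound.

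## 4. Glossary of notation

1. $A(v)$, $I(v)$: the active neighbors and the infectors of $v$.
2. $\mathcal U$, $N$: the infected vertices that have an active neighbor, and their number.
3. $R_v$, $\nu_v$, $r_v$: the infectors' weighted average, its conditional law, and the mean of that law.
4. $\pi_v$: the conditional probability that $v$ was infected externally.
5. $\mu_\theta$, $J$: the mean map and its range.
6. $f$, $g_x$, $\Lambda$: the message density, its logarithm, and the bound on $g_x'$.
7. $V$, $V_n$: the spread of the $r_v$, and the effective sample size in Theorem 7.

## 5. Proofs

We use three published results.

- **Chebyshev interpolation** (Trefethen, 2013, Theorems 8.2 and 15.2). Suppose that a function is holomorphic and bounded by $B$ in the Bernstein ellipse with parameter $\varrho>1$ of an interval. Its Chebyshev interpolant of degree $D$ has error at most $4B\varrho^{-D}/(\varrho-1)$ on the interval. The interpolation operator has norm $O(\log(D+1))$ in the supremum norm.
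- **Jackson's theorem** (Cheney, 1966, Chapter 4). On a fixed compact interval, a function with modulus of continuity $\omega$ is within $C\omega(1/K)$ of a polynomial of degree $K$. A function $h\in C^s$ is within $C_sK^{-s}\|h^{(s)}\|_\infty$ of one, for $K>s$.
- **Polynomial feasibility** (Renegar, 1992). Real feasibility of a fixed number of polynomial inequalities of degree $D$, in a fixed number of variables, is decidable with $D^{O(1)}$ arithmetic operations and comparisons.

We also use the identity

$$\mu_{\theta'}(r)-\mu_\theta(r)=(a'-a)(b-r)+a'(b'-b).\tag{4}$$

For an analytic family, it shows that $\mathcal L$ is $2N\Lambda_*$-Lipschitz on $\Theta$ in the maximum norm.

### 5.1. Proof of the log likelihood approximation theorem, Theorem 4

Fix $v$ and drop it from the notation. Number its active neighbors so that $w_1\ge\dots\ge w_k$, and let $p_i$ and $M_i$ be their transmission probabilities and messages. Put

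$$W_\iota=\sum_{i\in\iota}w_i,\qquad X_\iota=\sum_{i\in\iota}w_iM_i.$$

A *scale* is a number $\tau=e^{l/K}$ with $l\in\mathbb Z$. At scale $\tau$, neighbor $i$ is *light* if $\tau w_i<e^{-6K}/k$, *heavy* if $\tau w_i>12K$, and *medium* otherwise. Let $\chi_i(\tau)$ equal $1$, $0$ and $e^{-\tau w_i}$ in these three cases, respectively. Let $\mathcal T$ be the finite set of scales at which some neighbor is medium. Define

$$\psi(\iota)=\frac1{K!}\sum_{\tau\in\mathcal T}(\tau W_\iota)^K\prod_{i\in\iota}\chi_i(\tau).$$

**Lemma 10 (Reweighting)** *For every nonempty $\iota$, we have $|\log\psi(\iota)|\le e^{-2K}$.*

**Proof** Write $W=W_\iota$. First consider the sum over all scales

$$\Psi=\frac1{K!}\sum_\tau(\tau W)^Ke^{-\tau W}=\frac1K\sum_{l\in\mathbb Z}\phi\left(\frac lK+\log W\right),\qquad \phi(s)=\frac{e^{Ks-e^s}}{\Gamma(K)}.$$

The Schwartz function $\phi$ has Fourier transform $\Gamma(K-i\xi)/\Gamma(K)$. Rotating the contour of Euler's integral through the angle $\pm\pi/3$ gives $|\Gamma(K+i\xi)|\le\Gamma(K)2^Ke^{-\pi|\xi|/3}$. By Poisson summation,

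$$|\Psi-1|\le2^{K+1}\sum_{j\ge1}e^{-2\pi^2jK/3}\le e^{-5K}.$$

We now compare $\psi(\iota)$ with $\Psi$ term by term. Put $y=\tau W$, and classify scales by the status of a member of $\iota$ of largest weight.

*Heavy.* The term of $\psi$ is zero. The term of $\Psi$ is $y^Ke^{-y}/K!\le2^Ke^{-y/2}$. These values of $y$ exceed $12K$, so consecutive ones differ by at least $12$. The total difference is at most $2^Ke^{-6K}/(1-e^{-6})\le e^{-5K}$.

*Light.* Here $y<e^{-6K}$, and both terms lie in $[0,y^K]$. The numbers $y^K$ form a geometric sequence with ratio $e^{-1}$. The total difference is at most $e^{-6K}/(1-e^{-1})\le e^{-5K}$.

*Medium.* Here $\tau\in\mathcal T$ and no member of $\iota$ is heavy. The ratio of the term of $\psi$ to that of $\Psi$ is $\exp(\sum\tau w_i)$, where the sum is over the light members of $\iota$. It lies in $[1,\exp(e^{-6K})]$. The total difference is at most $(\exp(e^{-6K})-1)\Psi\le e^{-5K}$.

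Thus $|\psi(\iota)-1|\le4e^{-5K}$, which implies the claim. ∎

The next lemma is the standard algorithmic form of Carathéodory's theorem.

**Lemma 11 (Recombination)** *Take a nonnegative measure with $s\le2D$ atoms, and the values at these atoms of $D$ functions, one of which is the constant $1$. In time $O(D^3)$ one can find a nonnegative measure on at most $D$ of the atoms that gives these functions the same integrals.*

**Proof** If $s>D$, compute $s-D$ independent kernel vectors of the $D\times s$ matrix of values. The entries of the first vector sum to zero, so some entry is positive. Subtract from the mass vector the largest multiple of this vector that preserves nonnegativity. Some atom at which the vector is positive now has mass zero. Delete that atom, use the first vector to clear its coordinate from the other kernel vectors, and repeat with those. Each round costs $O(D^2)$. ∎

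**Lemma 12 (Compression)** *In time $O(kK^7(K+\log k))$ one can compute a positive measure $\hat\nu$ on at most $K+1$ atoms of $\nu$ such that, for all polynomials $P$ of degree at most $K$,*

$$\int P\,d\hat\nu=\sum_{\iota\ne\emptyset}\frac{m(\iota)}{1-m(\emptyset)}\,\psi(\iota)\,P(X_\iota/W_\iota).\tag{5}$$

**Proof** The function $P^\sharp(x,w)=w^KP(x/w)$ is a homogeneous polynomial of degree $K$, and it vanishes at the origin. Define measures on $\mathbb R^2$ by

$$\alpha_\tau=\beta_{1,\tau}*\dots*\beta_{k,\tau},\qquad \beta_{i,\tau}=(1-p_i)\delta_{(0,0)}+p_i\chi_i(\tau)\delta_{(w_iM_i,\,w_i)}.$$

Expanding the convolution shows that the right side of (5) equals

$$\frac1{1-m(\emptyset)}\sum_{\tau\in\mathcal T}\frac{\tau^K}{K!}\int P^\sharp\,d\alpha_\tau.\tag{6}$$

Let $D=\binom{K+2}2$. A *summary* of a measure on $\mathbb R^2$ is a nonnegative measure on at most $D$ of its atoms with the same moments of total degree at most $K$. Translation preserves the degree of a polynomial, so convolution preserves equality of these moments. Given a summary of $\alpha$, we therefore obtain a summary of $\alpha*\beta_{i,\tau}$ by convolving and applying Lemma 11. This *step* costs $O(K^6)$.

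At each scale, the heavy neighbors form a prefix of $1,\dots,k$ and the light ones form a suffix. A heavy factor only multiplies the measure by $1-p_i$, and a light factor does not depend on $\tau$. Precompute all prefix products of the numbers $1-p_i$. In $k$ steps, also precompute summaries of all suffix convolutions with $\chi_i=1$. A summary of $\alpha_\tau$ then takes one step for each medium neighbor.

Each neighbor is medium at no more than $1+K\log(12Kke^{6K})=O(K(K+\log k))$ consecutive scales, whatever the weights are. One sweep through the sorted weights lists $\mathcal T$ and the medium neighbors at each scale. So all the summaries together take $O(kK(K+\log k))$ steps.

For each atom $(x,w)\ne(0,0)$ of mass $\sigma$ in the summary of $\alpha_\tau$, place the mass

$$\frac{\sigma(\tau w)^K}{K!\,(1-m(\emptyset))}$$

at $x/w$, which is an atom of $\nu$. By (6), the sum of these point masses satisfies (5). It has at most $D|\mathcal T|$ atoms. Reduce it to $K+1$ atoms by applying Lemma 11 in batches to the functions $1,r,\dots,r^K$. This costs $O(D|\mathcal T|K^2)$, which is within the stated bound. ∎

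**Completing the proof.** The running time follows from $\sum_v|A(v)|\le|E|$. By Lemmas 10 and 12, every polynomial $P$ of degree at most $K$ that is positive on $[0,1]$ satisfies

$$\left|\log\int P\,d\hat\nu_v-\log\int P\,d\nu_v\right|\le e^{-K}.\tag{7}$$

Suppose that $e^{-\eta}P\le f(M_v\mid\cdot)\le e^{\eta}P$ on $J$. Since $\mu_\theta$ is affine, (7) applies to $P\circ\mu_\theta$. Both measures are positive, so the logarithms of the two integrals of $f(M_v\mid\mu_\theta(r))$ differ by at most $e^{-K}+2\eta$. Multiplying both integrals by $1-\pi_v$ and adding $\pi_v$ cannot increase this difference. Taking the infimum over $P$ and summing over $v$ proves (3). This argument does not use compactness of $\Theta$.

For part 1, fix $z'\in J$. On $J_\rho$, the function $\exp(g_x(z)-g_x(z'))$ has modulus between $e^{-C\Lambda(x)}$ and $e^{C\Lambda(x)}$. Its Chebyshev interpolant of degree $K$ therefore has relative error at most $e^{C'\Lambda(x)-cK}$ on $J$. For the stated $K$, this makes each summand of (3) at most $\epsilon/N$.

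For part 2, the beta density is

$$f(x\mid z)=z(1-z)\cdot\frac{\varphi^2\Gamma(\varphi)\,x^{\varphi z-1}(1-x)^{\varphi(1-z)-1}}{\Gamma(1+\varphi z)\,\Gamma(1+\varphi(1-z))}.$$

The logarithm of the fraction is holomorphic in a fixed neighborhood of $[0,1]$, with derivative $O(\Lambda(x))$. Approximate the fraction as above with degree $K-2$, and multiply by $z(1-z)$. The relative error is unchanged on $(0,1)$.

Part 3 follows from Jackson's theorem, because $f$ is bounded below and uniformly continuous. ∎

**Remark 13 (Precision and size)** *The compression does not rely on unbounded precision. Atom locations are subset sums of the input and can be stored exactly. They lie in the cone $0\le x\le w$, which is closed under addition and on which $P^\sharp\ge0$ whenever $P\ge0$ on $[0,1]$. Relative rounding errors in the masses therefore only add up from step to step, and $O(K+\log k)$ significant bits per mass preserve (7).*

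*The number of atoms needed for (7) is optimal up to a factor of two. If $\hat\nu$ has at most $K/2$ atoms $y_i$ and $\nu$ has more, then $P(r)=\eta+\prod_i(r-y_i)^2$ violates (7) for small $\eta>0$.*

### 5.2. Proof of the global maximization theorem, Theorem 5

Let $\theta\in\Theta$ and $\theta'\in\mathbb C^2$ satisfy $\|\theta'-\theta\|_\infty\le c/\Lambda_*$. By (4), $|\mu_{\theta'}(r)-\mu_\theta(r)|\le3c/\Lambda_*$. For small $c$, every ratio $f(M_v\mid\mu_{\theta'}(r))/f(M_v\mid\mu_\theta(r))$ is then within $1/2$ of $1$. The same holds for $\ell_v(M_v;\theta')/\ell_v(M_v;\theta)$, which is an average of such ratios and $1$.

Using the principal logarithm, $\mathcal L$ thus extends holomorphically to the $c/\Lambda_*$-neighborhood of $\Theta$. There it differs from its value at the center of $\Theta$ by at most $3N\Lambda_*$.

In each variable, this neighborhood contains a Bernstein ellipse with parameter $1+c'/\Lambda_*$. Interpolating in one variable and then the other shows that the tensor Chebyshev interpolant of degree $D=O(\Lambda_*\log(N\Lambda_*/\epsilon))$ is within $\epsilon/8$ of $\mathcal L$. Use Theorem 4 to compute its $(D+1)^2$ node values to accuracy $c\epsilon/\log^2(D+1)$. We obtain an explicit polynomial $F$ with $|F-\mathcal L|\le\epsilon/4$ on $\Theta$.

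Bisection with polynomial feasibility tests finds $y$ with $y\le\max_\Theta F\le y+\epsilon/4$. Next, repeatedly halve $\Theta$, keeping a rectangle that contains a point with $F\ge y$, until its sides are at most $\epsilon/(8N\Lambda_*)$. Any $\hat\theta$ in the last rectangle satisfies

$$\mathcal L(\hat\theta)\ge y-\epsilon/2\ge\max_\Theta\mathcal L-\epsilon.$$

There are $O(\log(N\Lambda_*/\epsilon))$ tests, each of cost $D^{O(1)}$. ∎

### 5.3. Proof of the estimation error theorem, Theorem 6

Define

$$Q(\theta')=\sum_{v\in\mathcal U}(1-\pi_v)^2\big(\mu_{\theta'}(r_v)-\mu_\theta(r_v)\big)^2,\qquad H(\theta')=\mathcal L(\theta')-\mathcal L(\theta)+Q(\theta').$$

Reveal the messages in order of infection. Let $\Delta_v$ be the total variation distance between $\ell_v(\cdot;\theta)$ and $\ell_v(\cdot;\theta')$. These laws live on $[0,1]$, so $\Delta_v$ is at least the difference of their means. Hence $\Delta_v^2$ is at least the $v$th summand of $Q$. By Cauchy–Schwarz,

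$$\int\sqrt{\ell_v(x;\theta)\,\ell_v(x;\theta')}\,dx\le\sqrt{1-\Delta_v^2}\le e^{-\Delta_v^2/2}.$$

The $v$th summand of $Q$ depends only on earlier messages. Successive conditioning therefore gives

$$\mathbb E\,e^{H(\theta')/2}\le1\quad\text{for every }\theta'\in\Theta.\tag{8}$$

The function $H$ is $6N\Lambda_*$-Lipschitz. Apply (8) and Markov's inequality on a grid of mesh $1/(N\log(2N/\delta))$, and use (2) between grid points. With probability at least $1-\delta$,

$$\sup_\Theta H\le C\log(2N/\delta).\tag{9}$$

On this event, every near-maximizer has $Q(\hat\theta)\le1+C\log(2N/\delta)$.

Let $\kappa=\sum_v(1-\pi_v)^2$, and let $\bar r\in[0,1]$ attain the minimum that defines $V$. Then $V\le\kappa$, and

$$Q(\theta')=V(a'-a)^2+\kappa\big(\mu_{\theta'}(\bar r)-\mu_\theta(\bar r)\big)^2\ge cV\|\theta'-\theta\|_\infty^2.$$

The inequality follows from (4), since $a'$ is bounded below on $\Theta$. ∎

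### 5.4. Proof of the minimax rate theorem, Theorem 7

Constants may now also depend on $q$, $z_0$, $\Theta'$ and the bounds on the weights. All estimates are for large $n$ and are uniform over $\theta\in\Theta'$. Put $\lambda=d^{T+1}/n\in[1,d)$. Then $T\ge1$ and

$$V_n=d^T+n/\lambda=n(\lambda/d+1/\lambda),\qquad n^{2/3}\le\max(d,n/\sqrt d)\le V_n\le2n.$$

**Lemma 14 (Generation sizes)** *With probability $1-o(1)$, we have $|S_t|\asymp d^t$ for all $t\le T$ and $|S_{T+1}|\ge cn$, and at most $CV_n$ vertices lie outside $S_{T+1}$.*

**Proof** Let $s_t=|S_t|$ and $n_t=n-\sum_{j\le t}s_j$. Given $S_0,\dots,S_t$, we have $s_{t+1}\sim\mathrm{Bin}(n_t,1-(1-pq)^{s_t})$. Suppose that $t+1\le T-1$ and that $s_j\in[d^j/2,2d^j]$ for $j\le t$. Chebyshev's inequality gives

$$s_{t+1}=ds_t\left(1+O(d^{t+1}/n+d^{-(t+1)/4})\right)$$

except with probability $O(d^{-(t+1)/2})$. Since $d^{T-1}<n/d$, both the errors and the failure probabilities sum to $o(1)$. By induction, $s_t\sim d^t$ uniformly for $t\le T-1$.

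Now $n_{T-1}\sim n$ and $pqs_{T-1}\sim d^T/n<1$, while $pq\le q<1$. Binomial concentration gives $s_T\asymp d^T$ and $n_T\ge cn$. Then $pqs_T\asymp\lambda\ge1$, so $s_{T+1}\ge cn$ with high probability. Finally, $n_{T+1}$ is conditionally binomial with mean at most $ne^{-c\lambda}=O(V_n)$, and $V_n\to\infty$. ∎

From now on we condition on a sequence $S$ with these properties, leaving $G$ random. The pairs $(A(v),I(v))$ are then independent. For $v\in S_{t+1}$, the pair is obtained by making each $u\in S_t$ a neighbor with probability $p$, making each neighbor an infector with probability $q$, and conditioning on $I(v)\neq\emptyset$.

Put $\lambda_t=pq|S_t|$. The conditioning event has probability at least $\min(1,\lambda_t)/2$. Also, $\mathbb E[1/(1+B)]\le1/\mathbb EB$ for binomial $B$. Hence

$$\mathbb E|A(v)|\le C\max(1,\lambda_t)\quad(v\in S_{t+1}),\qquad \mathbb E\frac1{|I(v)|}\le\frac C\lambda\quad(v\in S_{T+1}).\tag{10}$$

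Define $z_t=\mu_\theta(z_{t-1})$ for $t\ge1$.

**Lemma 15 (Concentration of the averages)** *For $v\in S_{T+1}$, we have $\mathbb E(R_v-z_T)^2\le C/\lambda$. Consequently $\sum_{v\in\mathcal U}\mathbb E(R_v-z_T)^2\le CV_n$. Both bounds also hold with $r_v$ in place of $R_v$.*

**Proof** For $v\in S_{t+1}$, write $R_v=\sum_{u\in S_t}\omega_{vu}M_u$. Here $\sum_u\omega_{vu}=1$ and $0\le\omega_{vu}\le C\mathbf 1\{u\in I(v)\}/|I(v)|$. By symmetry, $\mathbb E\omega_{vu}\le C/|S_t|$. The vectors $\omega_v$ are independent of each other and of the messages in $S_t$. By induction, every message in $S_t$ has mean $z_t$.

Let $\gamma_t$ be the largest absolute covariance of two distinct messages in $S_t$. Then $\gamma_1=0$. For distinct $v,v'\in S_{t+1}$,

$$\operatorname{Cov}(M_v,M_{v'})=(1-a)^2\sum_{u,u'}\mathbb E\omega_{vu}\,\mathbb E\omega_{v'u'}\operatorname{Cov}(M_u,M_{u'}).$$

Separating the terms with $u=u'$ gives $\gamma_{t+1}\le\gamma_t+C/|S_t|$, and so $\gamma_T\le C/d$. For $v\in S_{T+1}$, (10) now gives

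$$\mathbb E(R_v-z_T)^2\le\gamma_T+\mathbb E\sum_u\omega_{vu}^2\le C/d+C/\lambda\le C'/\lambda.$$

Each of the $O(V_n)$ other vertices contributes at most $1$ to the sum. The claims for $r_v$ follow from Jensen's inequality. ∎

**Lemma 16 (Spread of the averages)** *For each $\delta$ there is $c_\delta>0$ such that $V\ge c_\delta V_n$ with probability at least $1-\delta$.*

**Proof** For any collection of disjoint pairs $\{v,v'\}$, we have $V\ge\frac12\sum(r_v-r_{v'})^2$. If each pair has a property with probability at least $1-\delta/4$, then at least half of the pairs have it with probability at least $1-\delta/2$, by Markov's inequality. So it suffices to study one pair at a time.

*Case $d>n^{2/3}$.* Here $T=1$, $V_n\le2d$ and $\lambda\to\infty$. Form $\Omega(d)$ pairs with $v\in S_1$ and $v'\in S_2$. Then $r_v=z_0$, and $r_{v'}-z_1\to0$ in probability by Lemma 15. Since $|z_1-z_0|=a|b-z_0|\ge c$, we obtain $V\ge c'd$.

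*Case $d\le n^{2/3}$.* Here $p\to0$. We first record a small-ball bound. There is a function $\zeta(\eta)$, tending to $0$ as $\eta\to0$, such that

$$\Pr\left[\Big|\sum_u\alpha_uY_u\Big|\le\eta\|\alpha\|_2\right]\le\zeta(\eta)\tag{11}$$

whenever $\alpha\ne0$ and the $Y_u$ are independent, each distributed as a mixture of the laws $\mathcal D(z)$, $z\in J$.

To see this, note that these laws form a compact set in total variation, by Scheffé's lemma. Their mixtures are thus uniformly absolutely continuous and have variances bounded below. Normalize $\|\alpha\|_2=1$. If some $|\alpha_u|\ge\sqrt\eta$, then given the other variables, the event confines $Y_u$ to an interval of length at most $2\sqrt\eta$. Otherwise the Berry–Esseen theorem bounds the probability by $C\sqrt\eta$. This proves (11).

Let $t\in\{T-1,T\}$ with $t\ge1$, and take distinct $v,v'\in S_{t+1}$. We have $r_v=\sum_uc_{vu}M_u$, where $c_{vu}=\mathbb E[\omega_{vu}\mid G]$. By symmetry and the bounds on the weights, $c_{vu}\asymp1/|A(v)|$ on $A(v)$, and $c_{vu}=0$ elsewhere. By independence and (10),

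$$\mathbb E\frac{|A(v)\cap A(v')|}{|A(v)|}=\frac{\mathbb E|A(v')|}{|S_t|}\le C\max(1/|S_t|,\,p)\to0.$$

So with probability at least $1-\delta/8$, at least half of $A(v)$ lies outside $A(v')$ and $|A(v)|\le C_\delta\max(1,\lambda_t)$. On this event, $\|c_v-c_{v'}\|_2^2\ge c_\delta/\max(1,\lambda_t)$.

Condition on $G$ and on the messages before time $t$, and apply (11) to the messages in $S_t$. With probability at least $1-\delta/4$, we get $(r_v-r_{v'})^2\ge c'_\delta/\max(1,\lambda_t)$. Pairing up $S_{t+1}$ gives

$$V\ge c''_\delta\,|S_{t+1}|/\max(1,\lambda_t)$$

with probability at least $1-\delta/2$. For $t=T$ the right side has order $n/\lambda$, and for $t=T-1$ it has order $d^T$. If $T=1$ only the first bound is available, but then $d\le n^2/d^2=n/\lambda$, so it suffices. ∎

**Completing the proof of the upper bound.** Introduce the coordinates

$$\xi(\theta')=\left(\sqrt{V_n}\,(a'-a),\ \sqrt n\,\big(\mu_{\theta'}(z_T)-\mu_\theta(z_T)\big)\right),$$

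and regard $\mathcal L$, $Q$ and $H$ as functions of $\xi$. Then $\mu_{\theta'}=\mu_\theta+h_\xi$, where

$$h_\xi(r)=\frac{\xi_2}{\sqrt n}-\frac{\xi_1(r-z_T)}{\sqrt{V_n}},\qquad h_\xi(r)^2\le|\xi|^2B(r),\qquad B(r)=\frac1n+\frac{(r-z_T)^2}{V_n}.$$

Let $\hat\xi=\xi(\hat\theta)$. By (4), it suffices to show that $|\hat\xi|\le C_\delta$. Each of the following three steps fails with probability $O(\delta)$.

*Step 1: curvature and localization.* The quadratic form $Q(\xi)=\sum_vh_\xi(r_v)^2$ has trace $\sum_vB(r_v)\le C_\delta$, by Lemma 15. Its determinant is $NV/(nV_n)\ge c_\delta$, by Lemmas 14 and 16. Hence, with a smaller $c_\delta$,

$$Q(\xi)\ge c_\delta|\xi|^2.\tag{12}$$

Theorem 6 and (2) give $\|\hat\theta-\theta\|_\infty\le n^{-1/4}$ and $\Lambda_*\le C_\delta\log n$. In particular, the unit disk around $\hat\xi$ corresponds to parameters in $\Theta$.

*Step 2: second differences.* Let $\nu_v^{\theta'}$ be the probability measure proportional to $f(M_v\mid\mu_{\theta'}(r))\,\nu_v(dr)$. Write $g=g_{M_v}$, and let $|\eta|\le1$. By Jensen's inequality, the $v$th term of $\mathcal L(\hat\xi\pm\eta)-\mathcal L(\hat\xi)$ is at least

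$$\int\big[g(\mu_{\hat\theta}\pm h_\eta)-g(\mu_{\hat\theta})\big]\,d\nu_v^{\hat\theta}.$$

Cauchy's estimate gives $|g''|\le\Lambda(M_v)/\rho$ on $J$. Step 1 gives $\nu_v^{\hat\theta}\le e^{4\Lambda_*n^{-1/4}}\nu_v^\theta\le2\nu_v^\theta$. Adding the bounds for the two signs, we obtain

$$\mathcal L(\hat\xi+\eta)+\mathcal L(\hat\xi-\eta)-2\mathcal L(\hat\xi)\ge-\frac2\rho\sum_v\Lambda(M_v)\int B\,d\nu_v^\theta.\tag{13}$$

The measure $\nu_v^\theta$ is the law of $R_v$ given $G$, the earlier messages and $M_v$. Also, $\mathbb E[\Lambda(M_v)\mid R_v]\le C$. By Lemma 15, the sum in (13) has expectation $\sum_v\mathbb E[\Lambda(M_v)B(R_v)]\le C$. So the left side of (13) is at least $-C_\delta$, simultaneously for all $|\eta|\le1$.

*Step 3: integration.* By (8), Fubini's theorem and Markov's inequality,

$$\int_{\xi(\Theta)}e^{H(\xi)/2}(1+|\xi|)^{-3}\,d\xi\le C/\delta.$$

Restrict the integral to the unit disk around $\hat\xi$. We have $\mathcal L(\hat\xi)\ge\mathcal L(0)-1$. By Step 2, at least one of each pair of points $\hat\xi\pm\eta$ therefore has $\mathcal L\ge\mathcal L(0)-C_\delta$. Together with (12), this gives

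$$c_\delta\exp\left(c_\delta(|\hat\xi|-1)_+^2\right)(2+|\hat\xi|)^{-3}\le C/\delta.$$

Hence $|\hat\xi|\le C_\delta$. Rescaling $\delta$ proves part 1.

**Proof of the lower bound.** Let $z,z'\in J$ with $|z-z'|\le\rho/2$. Take $M\sim\mathcal D(z)$ and $Y=g_M(z')-g_M(z)$. Since $\mathbb Ee^Y=1$ and $|Y|\le\Lambda(M)|z-z'|$,

$$\mathrm{KL}(\mathcal D(z)\,\|\,\mathcal D(z'))=\mathbb E[e^Y-1-Y]\le\mathbb E[Y^2e^{|Y|}]\le C(z-z')^2.$$

Choose $\theta'\in\Theta$ with $\mu_{\theta'}(z_T)=\mu_\theta(z_T)$ and $|a'-a|\le\rho/2$. Consider the complete data, consisting of the graph, all infector sets and all messages. Only the conditional laws of the messages depend on the parameter. By the chain rule and Lemma 15, the divergence between the two laws of the complete data, given $S$, is at most

$$C(a'-a)^2\sum_v\mathbb E(R_v-z_T)^2\le C'(a'-a)^2V_n.\tag{14}$$

Take $\theta$ at the center of $\Theta'$ and $a'=a+2cV_n^{-1/2}$, so that $\theta'\in\Theta'$. For small $c$, Pinsker's inequality and Lemma 14 bound the unconditional total variation distance by $1/4+o(1)$. No value of $\tilde a$ is at distance less than $cV_n^{-1/2}$ from both $a$ and $a'$. So one of the two error probabilities is at least $3/8-o(1)$. ∎

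**Justification of Remark 8.** In (14), take $a'-a$ to be a small constant, and put $Z=\mathcal L(\theta)-\mathcal L(\theta')$. Data processing gives $\mathbb EZ\le CV_n$. The negative part of $Z$ has expectation at most $\mathbb Ee^{-Z}=1$. Thus $Z=O_P(V_n)$. By (9), $\max\mathcal L-\mathcal L(\theta)=O_P(\log n)$, and the claim follows.

### 5.5. Proof of the hardness theorem, Theorem 9

We reduce from Subset Sum, with positive integers $w_1,\dots,w_k$ and target $w_0>0$. Take a star whose leaves $0,\dots,k$ form $S_0$ and whose edges have these weights. Scalar features, $w_i$ at leaf $i$ and $1$ at the center, realize them.

Leaf $0$ has message $1/4$ and transmits with probability $1$. The other leaves have message $3/4$ and transmit with probability $1/2$. The center has message $x_*$. Its average $R$ equals $1/2$ exactly when the infectors other than $0$ have total weight $w_0$. Otherwise,

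$$|R-1/2|\ge\Delta:=\Big(4\sum_{i=0}^kw_i\Big)^{-1}.$$

Fix a rational $a<1$ sufficiently close to $1$. For $|y|\le1/2$, choose $b\in(0,1)$ so that $\mu_\theta(r)=z_*+(1-a)(r-1/2+y)$. Then $F(y)=e^{\mathcal L(\theta)}$ is given by

$$F(y)=\mathbb Ef_0\big(z_*+(1-a)(R-\tfrac12+y)\big)+\gamma(1-a)^j\,\mathbb E(R-\tfrac12+y)_+^j.$$

For $0<s<\Delta/j$, form the $(j+1)$st finite difference of $F$ at the points $-js,\dots,0,s$. The first term contributes $O(s^{j+1})$. In the second term, an outcome with $R\ne1/2$ gives a polynomial of degree at most $j$ on $[-js,s]$ and contributes zero. The finite difference therefore equals

$$\gamma(1-a)^js^j\Pr[R=1/2]+O(s^{j+1}).$$

The probability is zero if the instance has no solution and at least $2^{-k}$ otherwise. Take $s=c2^{-k}\Delta$ with a small rational $c$. Then $j+2$ evaluations of $\mathcal L$ to accuracy $\epsilon=s^{j+1}$ distinguish the two cases, and $\log(1/\epsilon)$ is polynomial in the input length. ∎
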